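# A SHORT PROOF OF UNIVERSAL APPROXIMATION ON POINT CLOUDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bueno and Hylton showed that, on point clouds of unrestricted size, the uniform limits of PointNet networks are exactly the functions that are uniformly continuous for the Hausdorff metric. They proved the same for DeepSets and the Wasserstein metric. We give one short proof of both statements under the original hypotheses. Each metric is the largest discrepancy that the corresponding pooling operation can detect with a 1-Lipschitz feature. Finitely many networks approximate all such features up to additive constants, and it remains only to interpolate the target in a Euclidean space. The argument uses only finite clouds and never passes to a space of compact sets or measures.

## 1 INTRODUCTION

*PointNet* (Qi et al., 2017) and *Deep Sets* (Zaheer et al., 2017) process a point cloud by computing features of each point, pooling them, and passing the result to a second network. The main theorem of *Limitations for Learning from Point Clouds* (Bueno & Hylton, 2019, Theorem 3.4; see also Bueno & Hylton, 2021) determines what max pooling and mean pooling can approximate when the number of points is unrestricted. We call the 2019 paper BH and use its numbering when citing it.

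Earlier proofs in this area mostly follow one of two routes. The first applies the Stone–Weierstrass theorem on a compact space of sets or measures (BH; Pevný & Kovařík, 2019; Yao et al., 2026). The second encodes the input on a grid and then decodes it (Qi et al., 2017; De Bie et al., 2019; Chen & Wang, 2023). We need neither the larger space nor the decoder. The contents of this note are as follows:

1) We prove the theorem of BH for both architectures at once, for every compact Euclidean domain and all continuous non-polynomial activations, with the same two hidden layers (Theorem 3.2).

2) The same proof handles any restricted family of clouds, as well as networks that use both poolings (Corollary 3.3).

3) We recover the two limitation theorems of BH, with a small correction to the second (Theorems 4.1 and 4.2).

The idea is to use compactness of the set of *features*, which is the same for both architectures, and to cover that set by balls whose centers are already networks. The type of pooling then matters in only one identity, Lemma 2.1. All the ingredients are known, and our contribution is the proof assembled from them. Section 3.2 compares it with the closest earlier arguments.

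## 2 PRELIMINARIES

### 2.1 The Two Architectures

Fix a nonempty compact set $\Omega\subseteq\mathbb R^N$, and let $\mathcal F(\Omega)$ be the family of its nonempty finite subsets, or *clouds*. For $f\in\mathcal C(\Omega)$ put

$$\max\nolimits_f(A)=\max_{a\in A}f(a),\qquad \operatorname{ave}_f(A)=\frac1{|A|}\sum_{a\in A}f(a).$$

We write $P$ for either pooling operation and $\|\cdot\|_S$ for the uniform norm on a set $S$. Both poolings satisfy

$$|P_f(A)-P_g(A)|\le\|f-g\|_\Omega,\qquad P_{cf+b}=cP_f+b\quad(c\ge0,\ b\in\mathbb R).\tag{1}$$

Fix continuous non-polynomial functions $\sigma,\tau:\mathbb R\to\mathbb R$. Let $\mathcal N^\sigma$ be the span of the functions $x\mapsto\sigma(w\cdot x+b)$, in whichever dimension the context requires. A *$P$-network* is a function

$$\rho\circ\Phi,\qquad \Phi=(P_{g_1},\dots,P_{g_m}),\qquad g_1,\dots,g_m\in\mathcal N^\sigma,\quad \rho\in\mathcal N^\tau .$$

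The map $\Phi$ is bounded and $\rho$ is continuous on $\mathbb R^m$, so every $P$-network is bounded.

The max-networks and ave-networks are exactly the classes $\mathcal N_{PN}^{\sigma;\tau}$ and $\mathcal N_{DS}^{\sigma;\tau}$ of BH. The placement of biases makes no difference, because $\mathcal N^\sigma$ contains the constants and pooling preserves them.

### 2.2 Classical Facts on Uniform Approximation

We use two facts about functions on Euclidean sets.

**Classical universal approximation theorem (UAT)** (Leshno et al., 1993). *If $\sigma$ is continuous and not a polynomial, then $\mathcal N^\sigma$ is dense in $\mathcal C(K)$ for every compact $K\subseteq\mathbb R^m$.*

Taking $\sigma$ to be the ReLU shows in particular that Lipschitz functions are dense in $\mathcal C(\Omega)$.

**Arzelà–Ascoli theorem** (special case). *Fix $x_0\in\Omega$. The set $\mathcal L$ of 1-Lipschitz functions $f:\Omega\to\mathbb R$ with $f(x_0)=0$ is compact in $\mathcal C(\Omega)$.*

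Indeed, any sequence in $\mathcal L$ has a subsequence converging on a countable dense subset of $\Omega$, and the common Lipschitz bound makes the convergence uniform.

### 2.3 One Formula for Both Metrics

The Hausdorff and 1-Wasserstein distances between clouds are

$$d_H(A,B)=\max\Big\{\max_{a\in A}\operatorname{dist}(a,B),\ \max_{b\in B}\operatorname{dist}(b,A)\Big\},\qquad d_W(A,B)=\min_\pi\sum_{a\in A,\,b\in B}\pi_{ab}\|a-b\|.$$

Here $\pi$ ranges over *transport plans*, the nonnegative matrices with row sums $1/|A|$ and column sums $1/|B|$. From now on, $(P,d)$ denotes either $(\max,d_H)$ or $(\operatorname{ave},d_W)$.

**Lemma 2.1.** *For all clouds $A$ and $B$,*

$$d(A,B)=\sup_{f\in\mathcal L}|P_f(A)-P_f(B)|.$$

By (1), the supremum is unchanged if $f$ ranges over all 1-Lipschitz functions.

For $d_W$ this is the finite case of the Kantorovich–Rubinstein formula (Villani, 2009). The formula for $d_H$ is also known, and Baldan et al. (2014) treat the two as instances of one construction. The appendix proves each in a few lines, using only linear programming duality.

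## 3 MAIN RESULTS

### 3.1 Feature Map UAT

We first show that if finitely many bounded features nearly determine a function, then a network can nearly compute it from them. The proof is the usual interpolation by a partition of unity, in the style of Shepard (1968).

**Lemma 3.1.** *Let $X$ be a nonempty set, let $\Phi:X\to\mathbb R^m$ be bounded, and let $\epsilon,\delta>0$. Suppose that $F:X\to\mathbb R$ satisfies*

$$\|\Phi(A)-\Phi(B)\|_\infty<\delta\quad\Longrightarrow\quad|F(A)-F(B)|\le\epsilon .$$

*Then $\|F-\rho\circ\Phi\|_X\le2\epsilon$ for some $\rho\in\mathcal N^\tau$.*

*Proof.* The closure $K$ of $\Phi(X)$ is compact, so it is covered by finitely many open $\|\cdot\|_\infty$-balls of radius $\delta$ with centers $\Phi(B_1),\dots,\Phi(B_n)$. Define

$$w_j(z)=\max\{0,\ \delta-\|z-\Phi(B_j)\|_\infty\},\qquad h(z)=\frac{\sum_j w_j(z)F(B_j)}{\sum_j w_j(z)}.$$

The denominator is positive on $K$, so $h\in\mathcal C(K)$. If $w_j(\Phi(A))>0$, then $F(B_j)$ is within $\epsilon$ of $F(A)$. Hence the weighted mean $h(\Phi(A))$ is also within $\epsilon$ of $F(A)$. By the classical UAT, choose $\rho\in\mathcal N^\tau$ with $\|h-\rho\|_K\le\epsilon$. $\square$

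### 3.2 Point Cloud UAT

**Theorem 3.2.** *Let $X\subseteq\mathcal F(\Omega)$ be nonempty. A function $F:X\to\mathbb R$ is a uniform limit of $P$-networks if and only if it is uniformly continuous with respect to $d$.*

*Proof.* (If.) Given $\epsilon>0$, choose $\delta>0$ such that $d(A,B)\le3\delta$ implies $|F(A)-F(B)|\le\epsilon$. By the classical UAT, the open $\delta$-balls centered at members of $\mathcal N^\sigma$ cover $\mathcal C(\Omega)$. Finitely many of them, with centers $g_1,\dots,g_m$, cover the compact set $\mathcal L$. Put $\Phi=(P_{g_1},\dots,P_{g_m})$.

Suppose that $\|\Phi(A)-\Phi(B)\|_\infty<\delta$. Each $f\in\mathcal L$ is within $\delta$ of some $g_i$, so (1) gives

$$|P_f(A)-P_f(B)|\le|P_{g_i}(A)-P_{g_i}(B)|+2\delta<3\delta .$$

By Lemma 2.1 we have $d(A,B)\le3\delta$, and so $|F(A)-F(B)|\le\epsilon$. Lemma 3.1 now gives a $P$-network $\rho\circ\Phi$ within $2\epsilon$ of $F$.

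(Only if.) If $f$ is $c$-Lipschitz with $c>0$, then $P_f=cP_{f/c}$ is $c$-Lipschitz for $d$ by Lemma 2.1. Every $g\in\mathcal C(\Omega)$ is a uniform limit of Lipschitz functions, and therefore so is $P_g$, by (1). Thus $P_g$ is uniformly continuous. In any $P$-network $\rho\circ\Phi$, the map $\Phi$ is consequently uniformly continuous and bounded, while $\rho$ is uniformly continuous on bounded sets. Hence $P$-networks are uniformly continuous, and so are their uniform limits. $\square$

A uniform limit of $P$-networks is bounded. The case $X=\mathcal F(\Omega)$ is therefore precisely Theorem 3.4 of BH, which takes the closure among bounded functions. Taking $X$ to be the $k$-point clouds gives their Corollary 3.5.

**Comparison with earlier proofs.** Like the other proofs, this one relies on the classical UAT to produce networks. The savings lie in the remaining steps.

The Stone–Weierstrass route needs compactness of the space of compact subsets of $\Omega$ and of the space of probability measures on $\Omega$. It identifies the Wasserstein topology with the weak-\* topology, extends the networks and the target to these spaces, and proves a separation lemma for each pooling. It then approximates by an algebra and converts the result into a network. The exponential form of the argument (as in Ismailov, 2024) streamlines that last step but leaves the others in place. None of these steps occurs above.

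We also avoid the assertion in BH that clouds are dense among probability measures. That assertion fails for a two-point $\Omega$, although their proof can be repaired by passing to a closure.

The grid route needs an encoder, a decoder and a reconstruction estimate for each pooling. For mean pooling the decoded object is a weighted measure, so a target given only on clouds must first be extended. One must then replace the encoder by a network and control the resulting error. In our proof $F$ is evaluated only on $X$, and the features are networks from the start.

Two further works are close in spirit. Kouritzin & Richard (2023) approximate functions that are uniformly continuous for a uniform structure generated by test functions. Wang et al. (2026) combine finitely many averaged test functions with a partition of unity, as we do. They obtain the tests from compactness of a family of measures and afterwards replace them by networks. Covering $\mathcal L$ by balls around networks merges those two steps, and it works equally well for max pooling.

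BH ask what is gained by merging the two architectures. The same proof identifies the functions that can then be approximated.

**Corollary 3.3.** *If $\Phi$ may contain both max and ave coordinates, then the uniform limits of the networks $\rho\circ\Phi$ on $X$ are exactly the functions that are uniformly continuous for $\max\{d_H,d_W\}$.*

*Proof.* In the first half of the proof of Theorem 3.2, pool each $g_i$ in both ways. Then $\|\Phi(A)-\Phi(B)\|_\infty<\delta$ bounds both distances by $3\delta$. In the second half, each coordinate of $\Phi$ is uniformly continuous for one of the two metrics, and hence for their maximum. $\square$

## 4 LIMITATIONS OF THE TWO ARCHITECTURES

For completeness we derive the remaining two results of BH. The proofs are condensed versions of theirs and use their idea of replacing a point by a tight cluster. In this section $\Omega$ has no isolated points and has diameter $D$. We write $\operatorname{Diam}(A)$ for the diameter of a cloud and $\operatorname{Cent}(A)$ for its mean.

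**Theorem 4.1.** *A function $F:\mathcal F(\Omega)\to\mathbb R$ that is continuous for both $d_H$ and $d_W$ is constant. Of the two architectures, only PointNet uniformly approximates $\operatorname{Diam}$, and only DeepSets uniformly approximates $\operatorname{Cent}$.*

*Proof.* Take clouds $A$ and $B$. Form $C_n$ by adding to $A$ a cluster of $n$ new points within $1/n$ of each $b\in B$, with the clusters disjoint. Then $d_H(C_n,A\cup B)\le1/n$. Sending each cluster to its point $b$, and spreading the mass of $A$ evenly over $B$, shows that $d_W(C_n,B)\le(1+D|A|)/n$. Hence

$$F(A\cup B)=\lim_n F(C_n)=F(B).$$

By symmetry $F(A\cup B)=F(A)$, so $F$ is constant.

The function $\operatorname{Diam}$ is 2-Lipschitz for $d_H$ by the triangle inequality, and each coordinate of $\operatorname{Cent}$ is 1-Lipschitz for $d_W$ by Lemma 2.1. Neither $\operatorname{Diam}$ nor $\operatorname{Cent}$ is constant, so the second assertion follows from Theorem 3.2. $\square$

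The proof of the first assertion applies unchanged to any compact metric space without isolated points.

**Theorem 4.2.** *Let $k\ge3$, and let $G$ be a $d_H$-continuous $\mathbb R^N$-valued map on the clouds with at most $k$ points. Then*

$$E:=\sup_{|A|=k}\|G(A)-\operatorname{Cent}(A)\|\ \ge\ \frac{k-2}{2k}\,D.$$

*Proof.* Choose $p,q\in\Omega$ at distance $D$. Let $A_n$ consist of $q$ and $k-1$ further points tending to $p$. Let $B_n$ consist of $p$ and $k-1$ further points tending to $q$. Both sequences tend to $\{p,q\}$ in $d_H$, so

$$2E\ \ge\ \|\operatorname{Cent}(A_n)-\operatorname{Cent}(B_n)\|-\|G(A_n)-G(B_n)\|\ \longrightarrow\ \frac{k-2}{k}\,D.\qquad\square$$

Theorem 4.2 of BH states that some single cloud has error at least this large. Their argument gives only the supremum, and the stronger statement can fail. On $\Omega=[0,1]$, take $G(A)=(\min A+\max A)/2$. The two extreme points cancel in the sum $\sum_{a\in A}(a-G(A))$, and each of the other $k-2$ terms has absolute value less than $1/2$. Every $k$-point cloud therefore has error strictly below $(k-2)/(2k)$. This example also shows that the constant is sharp.

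## 5 CONCLUSIONS AND FUTURE WORK

The approximation theorems for PointNet and DeepSets have a common explanation. A pooling operation determines a metric through its action on Lipschitz features, and finitely many networks recover that metric to any desired accuracy.

Like the proof of BH, ours does not aim at economical widths. A cover of $\mathcal L$ is typically much larger than a grid on $\Omega$, so grid constructions remain preferable for quantitative bounds. It would be interesting to identify the metric that the formula in Lemma 2.1 assigns to other poolings satisfying (1), such as medians and trimmed means.

## A APPENDIX

*Proof of Lemma 2.1.* By (1) we may ignore the normalization $f(x_0)=0$. By symmetry in $A$ and $B$, it suffices to show that $P_f(A)-P_f(B)\le d(A,B)$ for every 1-Lipschitz $f$, and that $|P_f(A)-P_f(B)|\ge d(A,B)$ for some such $f$.

(Max pooling.) Let $a$ maximize $f$ on $A$, and let $b\in B$ be nearest to $a$. Then

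$$\max\nolimits_f(A)-\max\nolimits_f(B)\le f(a)-f(b)\le d_H(A,B).$$

By the definition of $d_H$, one of the functions $\operatorname{dist}(\cdot,B)$ and $\operatorname{dist}(\cdot,A)$ attains the bound in absolute value.

(Mean pooling.) For an optimal plan $\pi$,

$$\operatorname{ave}_f(A)-\operatorname{ave}_f(B)=\sum_{a,b}\pi_{ab}\big(f(a)-f(b)\big)\le d_W(A,B).$$

Linear programming duality (Schrijver, 1986) states that

$$\min\{c\cdot x: Mx=r,\ x\ge0\}=\max\{r\cdot y: M^{\mathsf T}y\le c\}$$

whenever the minimum exists. Applied to the definition of $d_W$, it gives $u:A\to\mathbb R$ and $v:B\to\mathbb R$ with

$$u(a)-v(b)\le\|a-b\|\quad(a\in A,\ b\in B),\qquad \operatorname{ave}_u(A)-\operatorname{ave}_v(B)=d_W(A,B).$$

The function $f(x)=\min_{b\in B}\big(v(b)+\|x-b\|\big)$ is 1-Lipschitz, with $f\ge u$ on $A$ and $f\le v$ on $B$. Hence $\operatorname{ave}_f(A)-\operatorname{ave}_f(B)\ge d_W(A,B)$. $\square$
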